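# How likely can a vote be to decide an Instant Runoff Voting election?

Claude

*Autonomous unpublished manuscript*

**Abstract.** I bound the probability that a randomly chosen voter changes the winner of an Instant Runoff Voting election. There are $\kappa$ candidates, voters may rank up to $L$ of them, and the electorate is Poisson with mean size $n$ and any distribution of ballots. Under plurality the probability is at most $1/\sqrt n$. Under Instant Runoff Voting it is at most $\kappa^{O(d)}/\sqrt n$, where $d$ is of order $\min\{L,\log\kappa/\log\log\kappa\}$. For $L\ge2$, large $\kappa$ and sufficiently large $n$, some electorates attain $\kappa^{\Omega(d)}/\sqrt n$. With unrestricted ballot length and any fixed $0<\varepsilon<1/2$, the least number of candidates for which some electorate has pivotal probability at least $n^{-\varepsilon}$ is $\exp(\Theta(\sqrt{\log n\log\log n}))$. That probability is produced by ballots that name neither the old winner nor the new one.

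## 1 Introduction

The calculus of voting starts from the chance that one ballot decides an election (Riker and Ordeshook, 1968). Under Single-Member District Plurality (SMDP) with independent voters, that chance obeys a square-root law: even in a dead heat, it is only of order $1/\sqrt n$ (Penrose, 1946). Instant Runoff Voting (IRV) makes many comparisons, and each one determines which votes enter the next. How much more often can that make a voter pivotal?

Pivotal events in runoff elections with few candidates were studied by Bouton (2013) and by Eggers and Nowacki (2024). Baltz (2022) posed the question for any number of candidates and any ballot length, and gave a formula under the assumption that different comparisons of vote totals are independent. His simulations with three to five candidates found similar probabilities in IRV and SMDP. He also identified *indirect pivotality*, in which supporting one candidate elects another, and proposed it as a reason to keep ballots short.

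A separate literature proves square-root laws for broad families of rules that include IRV (Xia and Conitzer, 2008; Mossel, Procaccia and Rácz, 2013; Xia, 2021). Those results hold the number of candidates fixed. A union bound over the possible sets of remaining candidates costs a factor exponential in $\kappa$, and to my knowledge the true dependence on $\kappa$ and $L$ has not been determined.

I determine it, up to a constant factor in the exponent, for a randomly chosen voter in a Poisson electorate. No independence between rounds is assumed. There are three conclusions.

First, IRV obeys a square-root law uniformly over all ballot distributions. The extra factor is at most $\kappa^{O(L)}$, and at most $\kappa^{O(\log\kappa/\log\log\kappa)}$ however long the ballots are.

Second, these exponents have the right order for $L\ge 2$ and large $\kappa$ and $n$. An IRV count can measure the random fluctuations in its own vote totals and cancel them. With unrestricted ballot length and only $n^{o(1)}$ candidates, there are electorates in which $n^{1-o(1)}$ voters are pivotal in expectation. Under SMDP that number never exceeds $\sqrt n$.

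Third, the superpolynomial effect is indirect. Deciding between a given pair of finalists contributes at most $\kappa^2/\sqrt n$ in total. So in the worst case, Baltz's proposed link between ballot length and indirect pivotality is correct, and the exponent grows linearly in $L$ until it saturates.

Several ideas have precedents. Conitzer and Sandholm (2005) used the fact that the average ballot is transferred only $O(\log\kappa)$ times; I need a sharper statement about each losing candidate. Eliminations were used as logical devices by Bartholdi and Orlin (1991) and Csar et al. (2017). Gaining a polynomial factor of precision in each of many rounds of sorting is the principle behind the differencing method of Karmarkar and Karp (1982). The random offsets below are the standard device of dithering.

## 2 Bounding pivotal probabilities in Instant Runoff Voting

### 2.1 Notation and assumptions

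There are $\kappa\ge2$ candidates. A ballot $\beta$ lists at most $L\le\kappa$ distinct candidates, and may be blank. In each round a ballot counts for its first standing candidate, if it has one, and the candidate with the fewest votes is dropped. Ties are broken by an arbitrary fixed priority order. The case $L=1$ is SMDP. Logarithms are natural.

The only probabilistic assumption is that of a Poisson game (Myerson, 1998). The numbers $X_\beta$ of ballots of each type are independent Poisson variables, with means $\lambda_\beta$ summing to $n$. For a set $Q$ of types, $X(Q)$ and $\lambda(Q)$ denote the corresponding sums. A *bloc* is an independent Poisson number of copies of one ballot.

Write $W(X)$ for the winner, and define

$$p(\beta)=\mathbb P\big(W(X+\beta)\ne W(X)\big),\qquad \pi=\sum_\beta\frac{\lambda_\beta}{n}\,p(\beta).$$

Thus $\pi$ is the pivotal probability of a voter drawn from the electorate. The Poisson identity

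$$\lambda_\beta\,\mathbb E f(X+\beta)=\mathbb E[X_\beta f(X)]\tag{1}$$

shows that $n\pi$ is the expected number of voters whose deletion would change the winner.

Let $\Pi(\kappa,L,n)$ be the supremum of $\pi$ over all $\lambda$. Let $J$ be the least positive integer with $J^J\ge2\kappa$, so that $J\sim\log\kappa/\log\log\kappa$, and put

$$d=\min\{L,J\}.$$

**Theorem 1.**

*(a) For all $\kappa$, $L$ and $n$, we have $\Pi(\kappa,L,n)\le\kappa^{21d}/\sqrt n$.*

*(b) For every $\varepsilon>0$ there are $c>0$, $\kappa_0$ and $L_0$ such that, whenever $\kappa_0\le\kappa\le n$ and $L\ge2$,*

$$\Pi(\kappa,L,n)\ge\min\left\{\frac{\kappa^{cd}}{\sqrt n},\ n^{-\varepsilon}\right\}.$$

*If $L\ge L_0$, this holds even when a ballot is counted as pivotal only if it names neither of the two winners involved.*

Fix $0<\varepsilon<1/2$ and take $L=\kappa$. By the theorem, $\Pi$ reaches $n^{-\varepsilon}$ when $J\log\kappa$ is of order $\log n$, and not before. This gives the threshold $\kappa=\exp(\Theta(\sqrt{\log n\log\log n}))$, with constants depending on $\varepsilon$.

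I will use one concentration estimate throughout. If $Y$ is Poisson with mean $\mu$, the inequality $e^u-1-u\le u^2$ for $|u|\le1$ gives

$$\mathbb E\exp\left(\frac{|Y-\mu|}{\sqrt{\max\{\mu,1\}}}\right)\le2e.\tag{2}$$

Let $s_r$ be the vote total of the loser of round $r$. Standing candidates never lose votes, so $s_1\le s_2\le\cdots$. Call round $r$ *close* if some other standing candidate has at most $s_r+1$ votes.

**Observation.** Hold fixed the standing candidates in round $r$. If adding a ballot changes the loser, then the round is close and that ballot counts for the original loser. If deleting a ballot changes the loser, then the round is close and that ballot counts for someone with at most $s_r+1$ votes.

### 2.2 Close rounds

A round is unlikely to be close if we can add votes to its loser without disturbing the earlier rounds. First preferences can always be added in this way. Transferred ballots can be added if the rounds in which they were transferred were not close. This suggests a recursive definition.

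A *history* is a sequence $c_1,\dots,c_r$ of fewer than $\kappa$ distinct candidates. Let $P_q$ be the set of ballot types that count for $c_q$ after $c_1,\dots,c_{q-1}$ are dropped. Fix $M\ge1$. No round is $0$-*good*. For $i\ge1$, put

$$Q_q^i=\{\beta\in P_q:\text{ every }q'<q\text{ with }\beta\in P_{q'}\text{ is }(i-1)\text{-good}\},$$

and call round $q$ $i$-*good* if $\lambda(Q_q^i)\ge M$. Given $\lambda$, this depends only on $c_1,\dots,c_q$. By induction, an $i$-good round is also $(i+1)$-good.

Let $F_i$ be the event that some round of the actual count is both close and $i$-good.

**Lemma 2.** $\mathbb P(F_i)\le\kappa^{5i+2}/\sqrt M$.

*Proof.* Fix a round $r$, distinct candidates $c,y$, and $k\in\{0,1\}$. Consider a history $H$ of length $r-1$, avoiding $c$ and $y$, such that round $r$ of $(H,c)$ is $i$-good. Let $Q=Q_r^i$. Let $E_H$ be the event that the count begins with $H$, and let $Z$ be the total of $c$ minus the total of $y$ after $H$. Put $A=E_H\cap\{Z>-k\}$.

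Suppose that $X\in E_H\setminus F_{i-1}$ and $Z\ge-k$, and add a ballot $\beta\in Q$. Every earlier round in which $\beta$ counts for the loser is $(i-1)$-good, and so is not close. By the Observation, the count still begins with $H$. Also $Z$ rises by one, so $X+\beta\in A$.

Average over $\beta\in Q$ with weights $\lambda_\beta/\lambda(Q)$ and apply (1):

$$\mathbb P(E_H,\ Z\ge-k)-\mathbb P(E_H\cap F_{i-1})\le\mathbb E\left[\mathbf 1_A\frac{X(Q)}{\lambda(Q)}\right].$$

Subtract $\mathbb P(A)$ and write $\xi_H=(X(Q)-\lambda(Q))/\sqrt{\lambda(Q)}$. Then

$$\mathbb P(E_H,\ Z=-k)\le\mathbb P(E_H\cap F_{i-1})+\frac{\mathbb E[\mathbf 1_{E_H}|\xi_H|]}{\sqrt M}.$$

There are at most $\kappa!$ such histories, and the events $E_H$ are disjoint. By (2) and Jensen's inequality, $\mathbb E\max_H|\xi_H|\le\log(2e\,\kappa!)\le\kappa^2$. Summing over $H$, and then over $r,c,y,k$, gives

$$\mathbb P(F_i)\le2\kappa^3\left(\mathbb P(F_{i-1})+\frac{\kappa^2}{\sqrt M}\right).$$

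The lemma follows because $\mathbb P(F_0)=0$ and $2\kappa^3+1\le\kappa^5$. ∎

### 2.3 Chains of transfers

The next step shows that $d$ levels of this recursion reach every round with a large losing total. Let $\Omega$ be the event that, for every history and every $1\le i\le d$, each round $q$ that is not $i$-good has $X(Q_q^i)\le3M$. A Poisson variable of mean below $M$ exceeds $3M$ with probability at most $e^{-M}$. So

$$\mathbb P(\Omega^c)\le\kappa^2\,\kappa!\,e^{-M}.\tag{3}$$

**Lemma 3.** *On $\Omega$, every round $r$ with $s_r>6M(4\kappa)^{4d}$ is $d$-good.*

*Proof.* Suppose first that $d=L$. Each ballot held by the loser of round $r$ was held by at most $L-1$ earlier losers. There are at most $\kappa^{L-1}$ possible sets of earlier losers. Hence more than $3M$ ballots count for the loser in exactly the same rounds $q_1<\dots<q_k=r$, with $k\le L$. By induction on $i$, these ballots lie in $Q_{q_i}^i$, and so on $\Omega$ round $q_i$ is $i$-good.

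Now suppose that $d=J$. Let $\mathcal B_i$ be the set of rounds $q\le r$ that are not $i$-good. I claim that for $1\le i\le J$ and $\theta\ge6M$,

$$\frac\theta2\,\#\{q\in\mathcal B_i:s_q\ge\theta\}\le\sum_{q\in\mathcal B_{i-1},\ s_q<\theta}s_q.\tag{4}$$

If the left side is nonzero, let $q_0$ be the first round with losing total at least $\theta$. For each $q$ counted on the left, candidate $c_q$ holds at least $\theta$ ballots in round $q_0$ and keeps them until round $q$. All but $3M\le\theta/2$ of them were held earlier by the loser of a round in $\mathcal B_{i-1}$. That round must precede $q_0$, so its losing total is below $\theta$. Different candidates hold disjoint sets of ballots in round $q_0$, which proves (4).

Put $\alpha=1/(4J)$ and $\Phi_i=\sum_{q\in\mathcal B_i}s_q^\alpha$. Multiply (4) by $2\alpha\theta^{\alpha-2}$ and integrate over $\theta\ge6M$. This gives

$$\Phi_i-\kappa(6M)^\alpha\le\frac{2\alpha}{1-\alpha}\Phi_{i-1}\le\frac{\Phi_{i-1}}J.$$

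Since $\Phi_0\le\kappa s_r^\alpha$, $J\ge2$ and $J^J\ge2\kappa$, we obtain

$$\Phi_J\le\tfrac12s_r^\alpha+2\kappa(6M)^\alpha.$$

If round $r$ is not $J$-good, then $s_r^\alpha\le\Phi_J$, and so $s_r\le6M(4\kappa)^{4J}$. ∎

### 2.4 Full pivotal probability

**Proposition 4.** *In every Poisson electorate and for every $s>0$, the probability that some close round has losing total at least $s$ is at most $\kappa^{16d}/\sqrt s$.*

*Proof.* Put $M=s/(7(4\kappa)^{4d})$. Then $2\kappa^{5d+2}/\sqrt M\le\kappa^{16d}/\sqrt s$. If $M\le\kappa^4$, the claimed bound exceeds one. Otherwise (3) is at most $e^{-M/2}\le1/\sqrt M$, and Lemmas 2 and 3 bound the probability by $2\kappa^{5d+2}/\sqrt M$. ∎

*Proof of Theorem 1(a).* We may assume $n\ge1$. Let $s^*$ be the largest losing total in a close round, or zero if there is none. By the Observation, at most $\kappa^2(s^*+1)$ voters can change the order of elimination by being deleted. Also $s^*$ is at most the number of voters, which has mean and variance $n$. Therefore

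$$\mathbb Es^*\le\sum_{s=1}^{\lfloor n\rfloor}\frac{\kappa^{16d}}{\sqrt s}+\sqrt n+1,$$

and $n\pi\le5\kappa^{16d+2}\sqrt n\le\kappa^{21d}\sqrt n$. ∎

## 3 Indirect pivotality

Two independent blocs of mean $S$ typically differ by about $\sqrt S$. To prove the lower bound, I make the count produce two totals near $S$ that are much closer together.

The idea is to assemble each total from the ballots of smaller candidates. Each smaller candidate is dropped in the middle of a crowd of reference candidates, and its position in the order of elimination measures its random error. Other candidates record the measurement by surviving, and release or withhold small corrections. Each layer of this process gains a polynomial factor of precision and costs one ballot position.

In the constructions I pad the electorate to size $n$ with blank ballots, and pad the field to size $\kappa$ with candidates whom nobody names. Neither affects the winner.

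### 3.1 Equalizing vote totals

A candidate *heads* a ballot if the ballot names that candidate first. Fix a set of *outside* candidates and a list of nonblank *target* ballots $\beta_1,\beta_2,\dots$ on them, with repeats allowed.

An *equalizer* of size $S$ and ceiling $T$ is a collection of blocs that may use additional *inside* candidates. The means of the blocs may be drawn at random. Each of its ballots lists zero or more inside candidates, followed either by nothing or by a target $\beta_i$. In the second case the ballot has *label* $i$.

A realization of the equalizer *delivers* $Y_1,Y_2,\dots$ if there is a set $V$ of inside candidates with the following two properties.

**(E1)** Exactly $Y_i$ ballots have label $i$ and name nobody in $V$.

**(E2)** Add any ballots that name only outside candidates, such that each outside candidate who heads no target heads at least $S$ of them. Then delete at most one ballot from the election. In every election obtained this way:

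- no outside candidate is dropped while an inside candidate who is named on a labelled ballot, and is not in $V$, still stands;
- nobody in $V$ is dropped with fewer than $T$ votes.

The corresponding *reduced election* has only the outside candidates. Its ballots are the added ones and $Y_i$ copies of each $\beta_i$, less the deleted ballot if it is among these.

For as long as the losers of the reduced election have fewer than $T$ votes, the full election drops the outside candidates in the same order. Indeed, while all of $V$ stands, outside totals are at most their reduced values. An outside candidate with fewer than $T$ votes therefore prevents anyone in $V$ from being dropped. And by the time any outside candidate is dropped, all the delivered ballots have arrived.

**Proposition 5.** *For every integer $g\ge0$ there is a constant $C$ with the following property. Suppose that $N\ge C$ is an integer and*

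$$N^C\le B\le\exp\left(\frac{\log^2N}{C\log\log N}\right),\qquad S\ge B^{g+2},\qquad S\le T\le2^NS.$$

*Then any list of at most $N$ targets has an equalizer of size $S$ and ceiling $T$ with at most $N^C$ inside candidates, total mean at most $N^CT$, and at most $C\log B/\log N$ inside names per ballot. With probability at least $1-1/N$, it delivers numbers satisfying*

$$|Y_i-S|\le N^C\sqrt S,\qquad |Y_i-Y_{i'}|\le N^C\sqrt{S/B^g}\qquad\text{for all }i,i'.$$

The proof is by induction on $g$. For $g=0$, use one bloc of mean $S$ for each target, take $V=\varnothing$, and apply (2). The next three subsections give the inductive step. Let $C'$ be the constant for $g-1$, and take $C$ sufficiently large in terms of $C'$ and $g$.

### 3.2 The electorate

**Parameters.** Let $D$ be the largest integer with $2^D+N^3\le B$, and set

$$\Delta=\frac S{2^D+N^3},\qquad \rho=N^{1/8},\qquad j=\left\lceil\frac{4g\log B}{\log N}\right\rceil.$$

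Then $S/B\le\Delta\le2S/B$ and $B^{g/2}\le\rho^j\le\rho B^{g/2}$. The upper bound on $B$ gives $D+1\le\log^2N$ and $(D+1)^j\le N$. Also put

$$\tau'=N^{7C'}\sqrt{\Delta/B^{g-1}},\qquad \sigma_\ell=N^{20}\tau'\rho^\ell,\qquad h_\ell=\frac{4\sigma_\ell}N,\qquad \eta_\ell=\frac{\sigma_\ell}{N^{15}}.$$

We have $\tau'\ge B$ and $N^{20}\sqrt S\le\sigma_j\le N^{7C'+21}\sqrt S$.

**The tree.** The *nodes* are the subsets of $\{0,\dots,D-1\}$ with at most $j$ elements. The *depth* of a node is its cardinality, and its *rank* is its least element. The root is the empty set and has rank $D$. The parent of a node is obtained by deleting its least element. So a node of rank $a$ and depth less than $j$ has one child of each rank $0,\dots,a-1$.

There are at most $N$ nodes. Number the non-root nodes $1,2,\dots$ in nondecreasing order of rank, and give the root the number $N$. For a node $\nu$ of rank $a$ and number $k_\nu$, put

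$$\theta_\nu=2^a+k_\nu N^2.$$

**The candidates.** Each node has *members*. The root has one member for each target $\beta_i$, namely the candidate who heads it. One candidate may fill several of these roles.

Every other node has two kinds of members, all of them new candidates. It has one *carrier* for each member of the parent node, and that member is called the carrier's parent. It also has $N$ *references*. A node has at most $(j+1)N\le N^2$ members.

Each member has a *route*. The route of root member $i$ is $\beta_i$. The route of a reference $r$ is $(r)$. The route of a carrier is the carrier followed by its parent's route.

Each carrier $x$ has $N$ *keepers* $v_{1,x},\dots,v_{N,x}$. Each keeper $v$ has *feeders* $f_{v,0},f_{v,1},\dots$.

**The ballots.** Some ballots come in ordinary blocs. Others come in *units* of about $\Delta$ copies, which the inductive hypothesis will supply. At a node $\nu$ of rank $a$ and depth $\ell$, use the following.

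1. *Bulk.* For each member, one unit of its route if $\ell<j$, or a bloc of its route with mean $2^a\Delta$ if $\ell=j$.

2. *Control units.* One unit $(r,y)$ for each reference $r$ and each other member $y$. One unit $(x,v_{t,x})$ for each carrier $x$ and each $t$. Then add units $(y)$ until each member $y$ heads exactly $k_\nu N^2$ control units. At the root, use instead $N^3$ units of $\beta_i$ for each $i$.

3. *Keepers.* For $v=v_{t,x}$, a bloc $(v)$ of mean $(\theta_\nu+t-\frac12)\Delta$.

4. *Feeders.* For $v=v_{t,x}$, blocs $(f_{v,b},v)$ of mean $(3/2)^b(\theta_\nu+t-\frac14)\Delta$ for $b=0,1,\dots$, ending with the first mean that is at least $2T$.

5. *Offsets.* For each member $y$ of a non-root node, a bloc $(y)$ of mean $u_y$. For carriers, $u_y=2\sigma_\ell$. For references, the $u_y$ are independent and uniform on $[0,4\sigma_\ell]$.

6. *Corrections.* For distinct carriers $x,x'$ and each $t$, a bloc of mean $h_\ell$ whose ballot is $v_{t,x'}$ followed by the route of the parent of $x$. Call its size $X_{t,x',x}$.

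There are at most $N^7$ units, $N^7$ ordinary blocs and $N^7$ new candidates. Apply the inductive hypothesis with $N^7$ in place of $N$, the same $B$ and $T$, size $\Delta$, and one target for each unit. Its outside candidates are all the candidates mentioned so far. Call the result the *inner* equalizer.

The inner equalizer and the ordinary blocs together form the new equalizer. A ballot has label $i$ if it was constructed to end in $\beta_i$. Each ballot has at most $j+1$ inside names besides those of the inner equalizer, and each ordinary bloc has mean at most $3T$. So the bounds on candidates, total mean and ballot length hold for large $C$.

### 3.3 Measuring and correcting the totals

Assume that the inner equalizer delivers as promised. Then all units are within $N^{7C'}\sqrt\Delta$ of $\Delta$ and within $\tau'$ of each other. Assume also that each ordinary bloc of mean $\mu$ is within $N\sqrt{\max\{\mu,1\}}$ of its mean. By (2), these assumptions fail with probability $o(1/N)$. They have two consequences.

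*Coarse accuracy.* Add up the deviations of all units, the deviations of all blocs with mean at most $S$, the entire sizes of all offsets and corrections, and one for a deleted ballot. The sum is at most

$$N^{7C'+30}\sqrt S\le\Delta/100.\tag{5}$$

The inequality holds because $S\ge B^3$ gives $\Delta\ge\sqrt{BS}$. Every feeder bloc is within one percent of its mean, even after a deletion.

*Fine accuracy.* Two collections with the same number of units, at most $2N^3$, differ by at most $2N^3\tau'$. The offsets and corrections at depth $\ell$ deviate from their means by at most $2N^8\sqrt{\sigma_\ell}$ in total. Moreover,

$$2N^3\tau'+2N^8\sqrt{\sigma_\ell}+1\le\eta_\ell.\tag{6}$$

I now define a *load* $\Lambda(y)$ for each member and an integer $R(x)$ for each carrier. The definitions proceed through the nodes in numerical order and do not refer to the count. The load of $y$ is the size of its own bulk unit or bloc, plus

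$$\Lambda(x)+\sum_{x'\ne x}\ \sum_{t\le R(x')}X_{t,x',x}\tag{7}$$

for each carrier $x$ whose parent is $y$. Here $x'$ ranges over the carriers at the node of $x$. At a non-root node, put $Z_y=\Lambda(y)+u_y$, and let $R(x)$ be the number of references $r$ at that node with $Z_r<Z_x$.

**Claim.** *Except with further probability $o(1/N)$, at every node of depth $\ell$ the loads differ by at most $\sigma_\ell$, and $|Z_x-Z_r|>\eta_\ell$ for every carrier $x$ and reference $r$.*

*Proof.* The loads at a node are independent of the random means $u_r$ at that node. Given the loads, each event $|Z_x-Z_r|\le\eta_\ell$ has probability at most $N^{-15}$. There are at most $N^4$ such pairs in the tree.

Suppose the loads at a non-root node differ by at most $\sigma_\ell$. Then $Z_x-\Lambda(r)\in[\sigma_\ell,3\sigma_\ell]$, so $Z_r<Z_x$ has conditional probability $(Z_x-\Lambda(r))/(4\sigma_\ell)$, independently over $r$. By Hoeffding's (1963) inequality, a sum of $N$ independent indicators is within $N^{3/4}$ of its mean except with probability $2e^{-2\sqrt N}$. Writing $\bar\Lambda$ for the average load of the references, we may therefore assume at every such node that

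$$\big|h_\ell R(x)-\big(\Lambda(x)+2\sigma_\ell-\bar\Lambda\big)\big|\le4\sigma_\ell/\rho^2\quad\text{for every carrier }x.\tag{8}$$

Now induct toward the root. At depth $j$ the loads differ by at most $2N\sqrt S\le\sigma_j$. At a node of depth $\ell\ge1$, (6) shows that the quantity (7) is within $\eta_\ell$ of

$$\Lambda(x)-h_\ell R(x)+h_\ell\sum_{x'}R(x').$$

The last sum does not depend on $x$. By (8), the values of (7) for any two carriers at the node differ by at most

$$8\sigma_\ell/\rho^2+2\eta_\ell\le9\sigma_{\ell-1}/\rho.$$

A node of depth $\ell-1$ has at most $D$ children. Its loads therefore differ by at most $\tau'+9D\sigma_{\ell-1}/\rho\le\sigma_{\ell-1}$. ∎

Let $V$ consist of the corresponding set for the inner equalizer together with the keepers $v_{t,x}$ with $t>R(x)$. Then the number $Y_i$ in (E1) is the load of root member $i$ plus its $N^3$ control units.

Since $1+\sum_{b<a}2^b=2^a$, the nominal bulk in a load at rank $a$ is $2^a\Delta$. So the nominal value of $Y_i$ is $(2^D+N^3)\Delta=S$, and (5) gives the first estimate of Proposition 5. The Claim gives $|Y_i-Y_{i'}|\le\sigma_0+N^3\tau'$, which implies the second.

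### 3.4 The order of elimination

It remains to verify (E2). Add ballots and delete at most one, as (E2) allows. Every member heads a unit. Every keeper, feeder and remaining outside candidate heads at least $\Delta$ other ballots. So (E2) applies to the inner equalizer, and below the ceiling we may work in its reduced election, where each unit is simply a set of identical ballots.

Call a keeper *saved* once it receives the control unit from its carrier. Feeders never receive transfers. By (5), an unsaved keeper has fewer votes than all its feeders, so none of them can be dropped before it.

A saved keeper has more votes than its first feeder. If it has absorbed its first $b\ge1$ feeders, it has more votes than the next one, because

$$0.99\Big(1+\sum_{b'<b}(3/2)^{b'}\Big)>1.01\,(3/2)^b.\tag{9}$$

Thus a saved keeper outlasts all its feeders and cannot be dropped with fewer than $T$ votes. This argument also applies in the full election.

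I claim that the count works through the non-root nodes in numerical order. At each node it drops every member, drops the keepers with $t\le R(x)$, and saves the other keepers. Feeders dropped along the way affect only saved keepers.

Suppose this has happened for all nodes before $\nu$, which has rank $a$. Measure totals in multiples of $\Delta$, ignoring the error (5). All children of $\nu$ have been processed, so each member of $\nu$ starts at $\theta_\nu$. After $t$ references of $\nu$ have been dropped, each standing member has received $t$ more control units and is at $\theta_\nu+t\le\theta_\nu+N$.

A member of any later node, including the root, holds bulk of at least $2^a$ and at least $(k_\nu+1)N^2$ control units. It is therefore at $\theta_\nu+N^2$ or higher. The same is true of the keepers and feeders of later nodes, and of outside candidates who head no target. None of these is dropped while a member of $\nu$ stands. All losing totals in this period are below $S\le T$.

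While a carrier $x$ and a reference $r$ of $\nu$ both stand, they hold equally many control units. By (6), the difference between their actual totals is within $\eta_\ell$ of $Z_x-Z_r$. By the Claim, it has the same sign. Hence exactly $R(x)$ references are dropped before $x$.

Finally consider $v_{t,x}$, which starts at $\theta_\nu+t-\frac12$. Until the $t$th reference is dropped, some reference stands at $\theta_\nu+t-1$ or lower, so this keeper is not dropped.

- If $t>R(x)$, then $x$ is dropped during that period, and the keeper is saved.
- If $t\le R(x)$, then $x$ rises to $\theta_\nu+t$ while the keeper is unsaved, and the keeper is dropped before $x$.

The corrections released are thus exactly those in (7), and the induction continues. No outside candidate is dropped before all the non-root nodes have been processed. This proves (E2), and with it Proposition 5. ∎

### 3.5 From equal totals to pivotal votes

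*Proof of Theorem 1(b) for $L\ge L_0$.* Choose $g\ge4$ with $(g/2-1)/(g+3)\ge1/2-\varepsilon$. Let $C$ be the constant of Proposition 5, and put $A=2C+3$ and $L_0=4AC+6$. For a small $c>0$, set

$$B=\min\{\kappa^{cd},\,n^{1/(g+3)}\},\quad N=\big\lfloor\min\{\kappa,B\}^{1/A}\big\rfloor,\quad S=\frac n{N^{C+3}},\quad T=4S.$$

Since $n\ge\kappa$, $N$ is large when $\kappa_0$ is large. We have $B\ge N^A$ and $S\ge B^{g+2}$.

If $B\le\kappa$, then $\log B/\log N\le2A$. Otherwise $\log N\ge(\log\kappa)/(2A)$ and $\log B/\log N\le2Acd$. Recall that $d\le L$ and $d=O(\log\kappa/\log\log\kappa)$. For small $c$, it follows in both cases that Proposition 5 applies and that $C\log B/\log N+3\le L$.

Take outside candidates $y_1,y_2,w_1,w_2,f_0,f_1,\dots$, and equalize the four targets

$$(y_1,y_2),\quad(y_1,w_1),\quad(y_2,y_1),\quad(y_2,w_2).$$

Write $\tau=N^C\sqrt{S/B^g}$, and add these blocs:

- $(w_1)$ and $(w_2)$, each of mean $2.5S$;
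- $(f_b,w_1,w_2)$ of mean $3.25\,(3/2)^bS$, ending with the first mean above $N^{C+2}S$;
- a *tuning* bloc, which is $(y_1)$ or $(y_2)$ with equal probability, with mean uniform on $[0,12\tau]$.

This uses at most $N^{C+1}\le\kappa$ candidates, total mean at most $n$, and ballots of length at most $L$.

With probability at least $1/2$, the equalizer delivers as promised, it contains at most $N^{C+1}S$ ballots, and the first two kinds of added blocs are within one percent of their means. Condition on such an outcome. Before tuning, the totals of $y_1$ and $y_2$ in the reduced election are about $2S$ and differ by at most $2\tau$.

Call the election *critical* if $y_1$ survives the comparison with $y_2$ but would lose it with one vote fewer. This happens if the tuning bloc gives a particular one of them exactly $k$ votes, for some $0\le k\le2\tau+1$. That has probability at least

$$\frac1{24\tau}\int_0^{12\tau}\frac{e^{-u}u^k}{k!}\,du\ \ge\ \frac1{24\tau}\Big(1-\frac{k+1}{12\tau}\Big)\ \ge\ \frac1{36\tau},$$

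by Markov's inequality for the gamma distribution.

In a critical election, with at most one ballot deleted, suppose $y_i$ is the first outside candidate dropped. The other $y$ rises to about $3S$, and $w_i$ rises to about $3.5S$. The next outside candidates dropped are the other $w$ and then the other $y$. By (9), $w_i$ outlasts and absorbs every $f_b$. It then has more votes than the whole equalizer contains, so $w_i$ wins.

Consequently $w_2$ wins a critical election. Deleting any delivered ballot with target $(y_1,y_2)$ makes $w_1$ win instead. There are at least $S/2$ such ballots, and they name neither $w_1$ nor $w_2$.

Averaged over the random means, the expected number of these pivotal voters is at least $S/(144\tau)$. So some fixed choice of means has

$$\pi\ge\frac S{144\,\tau n}\ge\frac{B^{g/2}}{N^A\sqrt n}\ge\frac{B^{g/2-1}}{\sqrt n}\ge\min\left\{\frac{\kappa^{cd}}{\sqrt n},\,n^{-\varepsilon}\right\}.\qquad∎$$

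### 3.6 Short ballots

*Proof of Theorem 1(b) for $2\le L<L_0$.* It is enough to obtain $\pi\ge\kappa^{1/50}/\sqrt n$ with ballots of length two, and then to take $c\le1/(50L_0)$. Put

$$k=\lfloor\kappa^{1/20}\rfloor,\qquad s=\frac n{12k},\qquad\Delta=s^{3/4},\qquad\Gamma=6k\Delta.$$

The parity of $k$ bits is computed by $4(k-1)$ two-input NAND gates, with every fan-out at most two. Introduce candidates $x_i,x_i'$ for each input and one candidate for each gate. Give each pair one numbered slot, followed by one slot for each gate in topological order. There are fewer than $5k$ slots.

Use blocs $(x_i,x_i')$ and $(x_i',x_i)$ of mean $\Gamma$. For each wire from a candidate $y$, either an $x_i$ or a gate, into a gate $z$, use a bloc $(y,z)$. Its mean is $4\Gamma$ if $z$ is the output gate and $\Gamma$ otherwise. Add single-name blocs so that each candidate in slot $q$ has first-preference mean $s+q\Delta$.

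The single-name blocs have mean at least $s/2$, and the total mean is at most $n$. Since $k\le n^{1/20}$, (2) shows that the deviations of all blocs sum to less than $\Delta/10$, except with probability $o(s^{-1/2})$.

On that event the count proceeds slot by slot, with or without an extra ballot, because any transfer lifts its recipient above every slot. Exactly one member of each pair survives its slot. A gate survives its slot unless both its inputs survived theirs. So the output gate survives exactly when an odd number of the $x_i$ do. If it survives it wins, since it has more than $s+4\Gamma$ votes and nobody else ever has more than $s+3\Gamma$.

An extra ballot $(x_i)$ therefore changes the winner whenever it reverses the comparison between $x_i$ and $x_i'$. Their totals are independent Poisson variables with a common mean in $[s,2s]$, so this has probability $\Omega(s^{-1/2})$. Hence

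$$\pi\ge k\cdot\frac s{2n}\cdot\Omega(s^{-1/2})=\Omega\big(\sqrt{k/n}\big),$$

which exceeds $\kappa^{1/50}/\sqrt n$ for large $\kappa$. ∎

## 4 Comparing pivot probabilities in IRV and SMDP

**SMDP.** When $L=1$, a vote for $c$ can change the result only by electing $c$. The usual argument for monotone functions (O'Donnell, 2014, ch. 2), together with (1), gives

$$n\pi=\sum_c\lambda_c\big[\mathbb P(W(X+c)=c)-\mathbb P(W(X)=c)\big]=\mathbb E[X_W-\lambda_W]\le\Big(\sum_c\operatorname{Var}X_c\Big)^{1/2}\le\sqrt n.$$

So $\Pi(\kappa,1,n)\le1/\sqrt n$ for every $\kappa$.

**The final round.** Suppose an added ballot leaves the finalists $a,b$ unchanged but elects $a$ in place of $b$. Their head-to-head totals are independent Poisson variables. Given the total of $b$, the total of $a$ must take one particular value. If its mean is $\mu$, that has probability at most $1/\sqrt\mu$.

A share $\mu/n$ of ballots counts for $a$, so the ordered pair contributes at most $1/\sqrt n$ to $\pi$. All pairs together contribute at most $\kappa^2/\sqrt n$. Any greater pivotal probability comes from changing who reaches the final round.

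**Turnout.** Consider a symmetric equilibrium of a Poisson game with a known distribution of types, private utilities for the winner in $[0,1]$, and a cost of voting of at least $\gamma>0$. Every ballot cast with positive mean must have $p(\beta)\ge\gamma$. Applying Theorem 1(a) to those who vote shows that expected turnout is at most $\kappa^{42d}/\gamma^2$, whatever the population. This is a quantitative IRV form of the paradox of not voting (compare Palfrey and Rosenthal, 1985).

**A specially chosen ballot.** Theorem 1 averages over the ballots that are actually cast. A rare ballot can do much better, and Proposition 4 determines its exponential growth rate.

**Proposition 6.** *In every Poisson electorate without blank ballots, every ballot satisfies $p(\beta)\le2^{\kappa/2}\kappa^{21d}/\sqrt n$. If $L\ge2$, $\kappa$ is large and $n\ge\kappa^42^\kappa$, some such electorate has a ballot with $p(\beta)=\Omega(2^{\kappa/2}/\sqrt n)$.*

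*Proof.* For the upper bound we may assume $n\ge2^{\kappa+1}$. Except with probability $4/n$, at least $n/2$ ballots are cast. Let $a_1\le\dots\le a_\kappa$ be the first-round totals, with partial sums $A_i$ and $A_0=0$.

Whenever $a_{i+1}\le A_i+1$, we have $A_{i+1}+1\le2(A_i+1)$. Since $A_\kappa\ge2^\kappa$, there is a largest $i$ with $a_{i+1}>A_i+1$, and it satisfies $a_{i+1}\ge n/2^{\kappa+1}$. The $i$ weakest candidates are dropped first, with or without $\beta$. So a change of winner requires a close round with losing total at least $n/2^{\kappa+1}$. Proposition 4 gives the bound.

For the lower bound, put $q=2-1/\kappa$. Use blocs $(x,x')$ and $(x',x)$ of mean $s$, and blocs $(f_b,x)$ of mean $q^bs$ for $1\le b\le\kappa-2$. Choose $s$ so that the means sum to $n$. Then $s=\Theta(n/2^\kappa)$ and $s\ge\kappa^4$.

By (2), all blocs are within a factor $1\pm1/(20\kappa)$ of their means, except with probability $o(s^{-1/2})$. In that case $x$ or $x'$ is dropped first. If it is $x'$, then $x$ wins, because for every $b\ge1$,

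$$2+\sum_{1\le b'<b}q^{b'}\ge\Big(1+\frac1{2\kappa}\Big)q^b.$$

The ballot $(x)$ reverses the first comparison with probability $\Omega(s^{-1/2})$. ∎

## 5 Conclusion

In every Poisson electorate, a random IRV voter is pivotal with probability at most $\kappa^{O(d)}/\sqrt n$. For ballots of length at least two and sufficiently large fields and electorates, the order of the exponent cannot be improved. A fixed limit on ballot length keeps the gap between the worst cases of IRV and SMDP polynomial in the number of candidates. Without a limit the gap is superpolynomial, and indirect pivotality is responsible.

The extremal electorates are carefully designed and have very many candidates. They do not conflict with Baltz's simulations of small fields, and they do not describe typical elections. They show that any general similarity between the two systems must rest on assumptions about preferences or behaviour. The upper bound already applies in equilibrium. Whether equilibrium voting can come close to it remains open.
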